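# The Computational Cost of Representation Learning for Low-Rank CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to learn a representation in a low-rank Constrained Markov Decision Process (CMDP) with rank $d$ and $A$ actions. Model-free methods seek features in which Bellman backups are linear up to squared error $\zeta$. Without a constraint, the functions backed up are greedy values. With a constraint, they are the separate reward and utility values of a softmax policy. We determine the statistical query cost of both tasks, up to an additive constant in the exponent. The first costs $\zeta^{-d/4\pm O(1)}$ for every $A$, and the second costs $(A/\sqrt\zeta)^{d\pm O(1)}$. One constraint thus squares the cost and multiplies it by about $A^d$. The lower bounds hold with horizon three and two candidate feature maps. If sparse noisy parity is hard, the separation in $A$ extends to all algorithms. We also show that self-supervised feature selection with a polynomial query budget forces regret plus violation $K^{1-O(1/d)}$ over $K$ rounds.

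## 1 Introduction

Safe reinforcement learning is often modeled by a CMDP, in which the agent maximizes reward while keeping its expected utility above a threshold. When the dynamics are linear in known features, a primal–dual method attains $\widetilde O(\sqrt K)$ regret and violation in polynomial time (Ghosh et al., 2022). For unknown features, Liu et al. (2026) add a minimax representation learner and state an $\widetilde O(K^{3/4})$ bound for the resulting algorithm, `MFRLC`.

The expensive part of `MFRLC` is this learner. It must return features that linearize the backup of every function in a discriminator class. Liu et al. implement it by search over a finite cover, and ask whether a scalable learner can be certified against the same guarantee. They also argue informally that the representation has more to do in a CMDP, because it must serve two objectives.

**Table 1.** Cost of reaching residual $\zeta$ with a small explicit feature class. Our entries are statistical query (SQ) costs.

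| Paper | Constraint | Discriminators | Upper bound | Lower bound |
|---|---|---|---|---|
| Modi et al. (2024) | ✗ | linear | polynomial | none |
| Mhammedi et al. (2023) | ✗ | greedy values | oracle assumed | none |
| Liu et al. (2026) | ✓ | include greedy values | search over a cover | none |
| **Theorem 1** | ✗ | greedy values | $\zeta^{-(d+12)/4}$ | $\zeta^{-(d-5)/4}$ |
| **Theorem 2** | ✓ | per-objective values | $(A/\sqrt\zeta)^{d+5}$ | $(A/\sqrt\zeta)^{d-5}$ |

In this work, we determine how far this step can be improved in the SQ model. A grid over greedy values has about $\zeta^{-d/2}$ points. We give an algorithm that needs only about the square root of that number, and prove that no SQ learner does essentially better. This answers the scalability question negatively in that model. For the values used by a primal–dual method, we prove that the saving disappears and that the number of actions enters the base of the exponential. None of our proofs uses the regret theorem of Liu et al.

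## 2 Problem Formulation

### 2.1 CMDP Preliminaries

A CMDP has horizon $H$, initial state $s_1$, actions $\{0,\dots,A-1\}$ with $A\ge2$, kernels $P_h$, and rewards and utilities $r_h,g_h\in[0,1]$. Write $V_r^\pi,V_g^\pi$ for the expected totals under a Markov policy $\pi$. Let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. The Slater gap is $\max_\pi V_g^\pi-b$. For deployed policies $\pi^1,\dots,\pi^K$,

$$\mathrm{Regret}(K)=\sum_k\big(V_r^{\pi^\star}-V_r^{\pi^k}\big),\qquad \mathrm{Violation}(K)=\Big(\sum_k\big(b-V_g^{\pi^k}\big)\Big)_+ .$$

As in Liu et al., a *probe* at step $h$ follows a deployed policy to that step, takes a uniform action, and records the triple $(s,a,s')$.

### 2.2 Low-Rank MDP and Representation Learning

**Definition 1 (Low-rank CMDP; cf. Agarwal et al., 2020).** We have $P_h(\cdot\mid s,a)=\langle\phi_h^\star(s,a),\mu_h\rangle$, where $\|\int f\,d\mu_h\|\le\sqrt d$ for every $[0,1]$-valued $f$. Both $r_h$ and $g_h$ are linear in $\phi_h^\star$. The learner knows classes $\Phi_h\ni\phi_h^\star$, each with at most $N$ maps into the Euclidean unit ball of $\mathbb R^d$.

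Fix a step $h$ and a law $\rho$ of $(s,a)$, such as that of the probes. The *residual* of a map $\hat\phi$ against a discriminator class $\mathcal V$ is

$$\mathrm{Res}(\hat\phi,\mathcal V)=\sup_{v\in\mathcal V}\ \min_\theta\ \mathbb E_\rho\big[(\langle\hat\phi,\theta\rangle-P_hv)^2\big].$$

**Definition 2 (Discriminators).** Fix an inverse temperature $\alpha\ge1$. For $\psi\in\Phi_{h+1}$, let $\pi_w(a\mid s)\propto\exp\langle\psi(s,a),w\rangle$. With $\psi$ ranging over $\Phi_{h+1}$, define

$$\mathcal V^{\rm opt}=\Big\{s\mapsto\max_a\langle\psi(s,a),w\rangle:\ \|w\|\le1\Big\},$$

$$\mathcal V^{\rm con}=\Big\{s\mapsto\sum_a\pi_w(a\mid s)\langle\psi(s,a),\theta\rangle:\ \|w\|\le\alpha,\ \|\theta\|\le1\Big\}.$$

Up to scaling, unconstrained value iteration backs up members of $\mathcal V^{\rm opt}$. A primal–dual method plays the softmax of $Q_r+YQ_g$ and backs up $V_r$ and $V_g$ separately, since its dual update needs $V_g$. These are members of $\mathcal V^{\rm con}$. The constraint matters because the direction evaluated, $\theta$, now differs from the direction optimized, $w$.

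Both classes occur in Liu et al. Their class $\mathcal G_h$ contains $\mathcal V^{\rm opt}$ when $r_{h+1}=g_{h+1}=0$. Their per-step backup lemma needs the per-objective values of the softmax policy.

**Access model and cost accounting.** An *SQ learner* (Kearns, 1998) adaptively submits at most $Q$ functions $F(s,a,s')\in[-1,1]$. For each, it receives $\mathbb E F$ up to an error $\tau$, where $(s,a)\sim\rho$ and $s'\sim P_h(\cdot\mid s,a)$. Its *cost* is $Q/\tau^2$. It *attains residual* $\zeta$ if, on every instance and for all valid answers, its output has residual at most $\zeta$ with probability at least $0.9$. This is the usual model for methods based on averages, such as regression, loss comparison and gradient descent.

Our algorithms do not know $\rho$ and return a member of $\Phi_h$. The lower bounds of Theorems 1 and 2 allow more. The learner may query functions of whole trajectories under any policy, and may return any map of dimension at most $Nd/2$. Some limit on dimension is necessary, since concatenating all candidates gives residual zero in dimension $Nd$.

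The symbols $O_d,\Omega_d$ hide factors depending only on $d$. The symbol $\widetilde O_d$ also hides $d$-dependent powers of $\log(NA\alpha/\zeta)$.

## 3 Representation Learning for Low-Rank CMDPs

### 3.1 Algorithm Overview

If $\phi$ is the true map, a function orthogonal to its coordinates is uncorrelated with every function of the next state. Algorithm 1 tests this property, using the other candidates to supply the test functions.

> **Algorithm 1: Selection by correlation tests**
>
> 1. Set $\eta=\sqrt{\zeta/(16d)}$ and $\lambda=\eta^2/(36d)$.
> 2. For each ordered pair $\phi,\phi'\in\Phi_h$, let $\Xi=(\phi,\phi')\in\mathbb R^{2d}$.
>    - Find a symmetric $\widetilde\Sigma$ within $\lambda$ of $\Sigma=\mathbb E\,\Xi\Xi^\top$ in operator norm. Set $\Lambda=\widetilde\Sigma+2\lambda I$.
>    - Take a $\Lambda$-orthonormal basis $p_1,\dots,p_d$ of the $\Lambda$-orthogonal complement of $\mathbb R^d\times\{0\}$.
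>    - For each test function $\omega=\langle\Xi,p_i\rangle$ and each $\psi\in\Phi_{h+1}$, estimate $\Gamma(\omega,\psi)=\sup_v|\mathbb E[\omega(s,a)v(s')]|$ within $\eta$. Here $v$ ranges over the discriminators built from $\psi$.
> 3. Return the $\phi$ whose largest estimate is smallest.

**Greedy values.** For $\mathcal V^{\rm opt}$, the quantity $\Gamma$ is the Hausdorff distance between two convex bodies. We compare their distance functions on a grid of spacing $\sqrt\eta$, which is enough for accuracy $\eta$.

**Per-objective values.** For $\mathcal V^{\rm con}$, we cover the space of $w$ by simplices on which the policy rarely changes, and evaluate one policy per simplex.

## 4 Main Results

Throughout, $d\ge6$, $N\ge2$, $\zeta\in(0,1)$ and $c=45^{-4}$. All lower bounds use $H=3$, with $\rho$ the law of the probes at step 2.

**Theorem 1 (Without a constraint).** Algorithm 1 attains residual $\zeta$ against $\mathcal V^{\rm opt}$ at cost $O_d(N^3\zeta^{-(d+12)/4})$. From sampled transitions, it uses $\widetilde O_d(AN^3\zeta^{-(d+12)/4})$ arithmetic operations and feature evaluations. Conversely, if $\zeta\le c/d^5$, every SQ learner attaining this residual has cost at least

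$$\frac15\Big(\frac{c}{d^5\zeta}\Big)^{(d-5)/4}.$$

**Theorem 2 (With a constraint).** Algorithm 1 attains residual $\zeta$ against $\mathcal V^{\rm con}$ at cost $\widetilde O_d(N^3(A/\sqrt\zeta)^{d+5})$. Conversely, if $\zeta\le c/d^3$ and $\alpha\ge48d^{3/2}A^2/\sqrt\zeta$, every SQ learner attaining this residual has cost at least

$$\frac15\Big(\frac{cA^2}{d^3\zeta}\Big)^{(d-5)/2}.$$

Both upper bounds use tolerance $\Omega_d(\zeta)$, so the growth of the exponent with $d$ comes from the number of queries.

`MFRLC` has $\alpha=\Theta(K)$ and $\zeta=\widetilde\Theta(K^{-1/2})$ when the other parameters are fixed. Its stated representation guarantee therefore costs at least $K^{d/8-O(1)}$. The same accuracy for all per-objective values costs $(AK^{1/4})^{d\pm O(1)}$.

The next result applies to all algorithms. In the *$\kappa$-sparse noisy parity problem*, examples $(z,y)$ have $z$ uniform on $\{\pm1\}^m$ and $y\in\{\pm1\}$. One must distinguish $\mathbb E[y\mid z]=0$ from $\mathbb E[y\mid z]=\frac12\prod_{i\in S}z_i$, for an unknown $S$ of size $\kappa$. The best known algorithms take time $m^{\Omega(\kappa)}$ (Valiant, 2015), and this is conjectured to be necessary.

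**Theorem 3 (General algorithms).** Let $N=2$, $\zeta=4^{-d}$, $\alpha=A^3$ and $\kappa=\lfloor d/3\rfloor-1$. Suppose an algorithm uses sampled transitions and time $T(A)$ to select, with probability $0.9$, a candidate of residual at most $\zeta$ against $\mathcal V^{\rm con}$. Then for large $m$, $\kappa$-sparse noisy parity is solvable with advantage $0.4$ in time $O_d(m\,T(\kappa m+1))$.

Under the conjecture, $T(A)=A^{\Omega(d)}$. The unconstrained task at the same accuracy takes time $\widetilde O_d(A)$.

Finally, call an online algorithm *self-supervised* if two conditions hold.

- Its features $\hat\phi^k\in\Phi_1\times\dots\times\Phi_H$ are chosen by an SQ learner that sees only answers about the laws of probe triples.
- The policy $\pi_h^k(\cdot\mid s)$ depends on $s$ only through $(\hat\phi_h^k(s,a))_a$.

The planner is otherwise arbitrary and may know the CMDP. This models feature learning from transitions alone, as in the experiments of Liu et al.

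**Corollary 4.** Consider a self-supervised algorithm whose total query cost over $K$ rounds is at most $K^p$. There are a CMDP with $A=N=2$ and Slater gap at least $1/2$, and valid answers, such that with probability at least $1/4$,

$$\mathrm{Regret}(K)+\mathrm{Violation}(K)=\Omega_d\big(K^{1-2p/(d-5)}\big).$$

In particular, a $K^{3/4}$ guarantee requires $p\ge(d-5)/8$.

### 4.1 Proof Sketch

Complete proofs are in Appendices B–D.

**Step 1: Hiding the true candidate.** Let $\nu$ be uniform on a finite set $Z$, and let $f:Z\to[-1,1]$ have mean $\nu(f)=0$. Put $M=N(d-1)$ and define the following dynamics.

- At step 1, every action leads to a uniform $x\in\{\pm1\}^M$. The only candidate is $\phi_1(s_1,a)=e_{1+(a\bmod2)}$.
- At step 2, write $\chi_j(x,a)=(-1)^ax_j$. For a hidden index $j$, the next state $z$ has density $1+\chi_j(x,a)f(z)$ with respect to $\nu$. Split $[M]$ into $N$ blocks of size $d-1$. Each block $B$ gives a candidate $d^{-1/2}(1,(\chi_i)_{i\in B})$.
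- At step 3, the episode ends. The only candidate is a map $\psi$ with first coordinate $d^{-1/2}$.

Rewards, utilities and the threshold are zero unless stated otherwise. For any function $v$ on $Z$,

$$P_2v=\nu(v)+\nu(fv)\,\chi_j. \tag{1}$$

**Lemma 1.** Let $f_1,\dots,f_R$ be functions as above, orthogonal under $\nu$. Suppose each $f_u$ has a discriminator $v\in\mathcal V$ with $|\nu(f_uv)|\ge\Delta$. Then attaining residual $\Delta^2/8$ against $\mathcal V$ costs at least $R/5$.

**Step 2: Correlating with a hidden wave.** Let $n=d-5$, let $q$ be an odd prime, and take $Z=\{0,\dots,q-1\}^{n+1}$. For $u\in\{0,\dots,q-1\}^n$, define

$$y_u(z)=\frac2q\Big(z_0-\sum_{i=1}^nu_iz_i\Big),\qquad f_u=\operatorname{sign}\sin(\pi y_u),$$

$$\psi(z,a)=\frac1{\sqrt d}\Big(1,\ (-1)^a,\ \frac{a^2}{A^2},\ \frac aA,\ \frac{a\,z}{Aq}\Big)\in\mathbb R^d,$$

with $\operatorname{sign}0=0$.

**Lemma 2.** The $q^n$ functions $f_u$ have mean zero and are orthogonal. For each $u$:

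1. Some $v\in\mathcal V^{\rm opt}$ has $|\nu(f_uv)|\ge1/(72d^{5/2}q^2)$.
2. If $\alpha\ge48d^{3/2}A\max\{A,q\}$, some $v\in\mathcal V^{\rm con}$ has $|\nu(f_uv)|\ge\min\{1,A/q\}/(12d^{3/2})$.

When the preferred action changes, a greedy value only bends, whereas the utility can jump. With $A$ actions, the utility can follow $A-1$ sign changes of the wave. This is the source of the two exponents.

**Step 3: Matching the lower bounds.**

**Lemma 3.** Algorithm 1 returns a map of residual at most $\zeta$. Its test functions satisfy $\mathbb E|\omega|\le1$ and $|\omega|=O_d(1/\eta)$.

**Lemma 4.** For $\mathcal V^{\rm opt}$, one can estimate $\Gamma$ within $\eta$ using $O_d(\eta^{-d/2-2})$ queries of tolerance $\Omega_d(\eta^2)$.

**Lemma 5.** For $\mathcal V^{\rm con}$, one can estimate $\Gamma$ within $\eta$ using $\widetilde O_d((A/\eta)^{d+1})$ queries of tolerance $\Omega_d(\eta^2)$.

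## 5 Limitations

(i) The sharp exponents concern SQ learners. For unrestricted algorithms we prove only the conditional separation of Theorem 3. (ii) The exponents match up to additive constants, and the upper bounds hide factors depending on $d$. (iii) The upper bound in Theorem 2 counts queries and does not bound the work between them. (iv) The lower bounds concern representations that serve a whole discriminator class or are chosen without task information. They do not make a single observed CMDP hard. With two candidates, one can concatenate them and run the algorithm of Ghosh et al. (2022).

## 6 Conclusion

Learning a representation for all greedy values has SQ cost $\zeta^{-d/4\pm O(1)}$. Learning one for the separate values of a constrained problem has cost $(A/\sqrt\zeta)^{d\pm O(1)}$. Both costs arise already with two candidates. A scalable SQ replacement for the learner in `MFRLC` must therefore meet a weaker guarantee, such as one restricted to the functions that the planner actually uses.

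# Supplementary Materials

## A Related Work

**Representation Learning in Low-Rank MDPs.** Modi et al. (2024) introduced the minimax objective, and Zhang et al. (2022) and Mhammedi et al. (2023) developed it. For enumerable classes, Modi et al. reduce exploration to eigenvector problems, but then plan with the entire class. Golowich et al. (2024) solve sparse linear MDPs in polynomial time without selecting a representation. Recent work treats oracle efficiency (Huang et al., 2026) and sample complexity (*Near-optimal PAC Learning for Low-rank MDPs*, arXiv:2612.28975).

The closest lower bound is that of Rohatgi and Foster (2025). Using distributions of Tiegel (2023), they prove cryptographic hardness of reward-free exploration with a large feature class. We share their device of two next-state laws that look alike but differ along a hidden direction. In our instances the direction indexes the discriminator, so two candidates suffice, and we obtain matching exponents at fixed rank.

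**Constrained MDPs.** Ghosh et al. (2022) observed that per-objective values of greedy policies are discontinuous in the parameters. They repair the statistical analysis with a softmax, at a price logarithmic in $\alpha$. Theorem 2 shows that a computational price remains when features must be learned. Zhou et al. (2026) give another primal–dual method for low-rank CMDPs.

**Techniques.** The orthogonality argument is due to Blum et al. (1994), in the form given by Szörényi (2009). Our waves are noisy modular equations as in Regev (2009). Cutting a periodic function into simple pieces follows Klivans and Sherstov (2009). The SQ bounds for ReLUs of Diakonikolas et al. (2020) and Goel et al. (2020) address growing dimension, whereas our exponents concern fixed dimension and vanishing error. The square-root grid adapts Dudley (1974). Lemma 6 uses random sampling as in Clarkson (1987) and Haussler and Welzl (1987), together with a count of overlays of envelopes (cf. Koltun and Wenk, 2005). Multiplicative weights is used with statistical queries as in Feldman (2017).

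## B Proof of the Lower Bounds

The instance in Step 1 satisfies Definition 1. At step 1, let the first two coordinates of $\mu_1$ be the uniform law. At step 3, let $\mu_3$ be $\sqrt d\,e_1$ times a point mass. At step 2, the nonzero coordinates of $\mu_2$ are $\sqrt d\,\nu$ and $\sqrt d\,f\nu$. For $[0,1]$-valued $F$, put $p_\pm=\nu((1\pm f)F)\in[0,1]$. Then $\|\int F\,d\mu_2\|^2=d(p_+^2+p_-^2)/2\le d$.

### B.1 Proof of Lemma 1

Fix the learner's randomness, and answer all queries exactly under the null instance $f=0$. This determines at most $Q$ queries and an output $\hat\phi$. Now draw $(j,u)$ uniformly.

Under any policy, the trajectory law of instance $(j,u)$ has density $1+\chi_jf_u$ relative to the null law. A query $F$ therefore differs from its null value by $\nu(F_jf_u)$, where

$$F_j(z)=\mathbb E_{\rm null}[F\chi_j\mid z]\in[-1,1].$$

Bessel's inequality gives $\sum_u\nu(F_jf_u)^2\le1$. For each $j$ and each query, the null answer is thus valid for all but $\tau^{-2}$ values of $u$. Let the oracle return the null answer whenever it is valid. Then the learner outputs $\hat\phi$ except with probability $Q/(\tau^2R)$.

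Let $\Pi$ be the orthogonal projection in $L_2(\rho)$ onto the span of the centered coordinates of $\hat\phi$. Its rank is at most $Nd/2$. By (1), even with an intercept allowed,

$$\mathrm{Res}(\hat\phi,\mathcal V)\ge\Delta^2\big(1-\|\Pi\chi_j\|^2\big).$$

Success therefore needs $\|\Pi\chi_j\|^2\ge7/8$. The $\chi_j$ are orthonormal, so $\sum_j\|\Pi\chi_j\|^2\le Nd/2$. At most $4Nd/7<0.7M$ indices qualify. Averaging over the learner's randomness gives $0.9\le0.7+Q/(\tau^2R)$. ∎

### B.2 Proof of Lemma 2

The function $f_u$ is an odd function of $z_0-\sum_iu_iz_i$ modulo $q$. This residue is uniform, and the residues for distinct $u$ are pairwise independent because $q$ is prime. Hence the $f_u$ are centered and orthogonal.

Fix $u$ and write $y=y_u$, $f=f_u$. Then $y\in[-2nq,2)$, and its fractional part is uniform on $\{0,1/q,\dots,(q-1)/q\}$.

**Part 1.** Consider the triangle wave $W(y)=\operatorname{sign}\sin(\pi y)\cdot\operatorname{dist}(y,\mathbb Z)$. We have

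$$\nu(fW)=\frac{q^2-1}{4q^2}\ge\frac29.$$

On $[-2nq,2]$, the function $W$ equals $(y+2nq)_+$ plus $2nq+2$ terms $\pm2(y-y_0)_+$, one for each half-integer $y_0$. The absolute coefficients sum to $4nq+5\le4dq$. So some $y_0\in[-2nq,2]$ has $|\nu(f\,(y-y_0)_+)|\ge1/(18dq)$.

The vector $w=(0,0,0,-y_0,2,-2u)/(2dq)$ has norm at most one, and

$$\max_a\langle\psi(z,a),w\rangle=\frac{A-1}{A}\cdot\frac{(y-y_0)_+}{2d^{3/2}q}.$$

Since $(A-1)/A\ge1/2$, this proves Part 1.

**Part 2.** Let $L=\lceil(2nq+1)/(A-1)\rceil\le4d\max\{1,q/A\}$. For $0\le l<L$, put $m_l=-2nq+l(A-1)$, and let $a_l$ be $\lfloor y\rfloor-m_l$ clipped to $[0,A-1]$. Telescoping gives

$$(-1)^{\lfloor y\rfloor}=1+\sum_l(-1)^{m_l}\big((-1)^{a_l}-1\big).$$

We have $f=(-1)^{\lfloor y\rfloor}$ unless $y$ is an integer, in which case $f=0$. Since $\nu(f)=0$,

$$\sum_l(-1)^{m_l}\,\nu\big(f\,(-1)^{a_l}\big)=1-\frac1q\ge\frac23. \tag{2}$$

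Take $w_l=12\sqrt d\,A\,(0,0,-A/2,-m_l-\tfrac12,2,-2u)$. Its norm is at most $48d^{3/2}A\max\{A,q\}$, and

$$\langle\psi(z,a),w_l\rangle=12\sum_{i=1}^a(y-m_l-i).$$

The summands are nonnegative for $i\le a_l$ and negative for $i>a_l$. Compare each action with $a_l$, keeping only summand $a$ when $a>a_l$ and summand $a+1$ when $a<a_l$. This gives

$$1-\pi_{w_l}(a_l\mid z)\le\sum_{i=1}^{A-1}e^{-12|y-m_l-i|}.$$

The integers $m_l+i$ are distinct. Using the law of the fractional part of $y$,

$$\sum_l\nu\big(|f|\,(1-\pi_{w_l}(a_l\mid z))\big)\le\frac2q\sum_{t\ge1}e^{-12t/q}\le\frac16. \tag{3}$$

Let $h_l(z)=\sum_a\pi_{w_l}(a\mid z)(-1)^a$. Replacing $(-1)^{a_l}$ by $h_l$ changes (2) by at most twice (3). So some $l$ has $|\nu(fh_l)|\ge1/(3L)$. Finally, $h_l/\sqrt d\in\mathcal V^{\rm con}$, with $\theta=e_2$. ∎

**Remark.** This discriminator comes from a problem with one constraint. Take $g_3=\frac12+\frac14(-1)^a$ and $r_3=1-g_3+\langle\psi,w_l\rangle/(4\|w_l\|)$. Both are linear in $\psi$ and lie in $[0,1]$. Then $\pi_{w_l}$ is a softmax of the Lagrangian $r_3+g_3$, and its utility value is $\frac12+\frac14h_l$.

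### B.3 Choice of parameters

By Bertrand's postulate, $[t/2,t]$ contains an odd prime $q$ whenever $t\ge3$.

- For Theorem 1, take $t=(d^5\zeta)^{-1/4}/15$ and use Part 1 of Lemma 2.
- For Theorem 2, take $t=A/(34d^{3/2}\sqrt\zeta)$ and use Part 2. Here $t\ge2A$ and $\max\{A,q\}\le A/\sqrt\zeta$, so the condition on $\alpha$ holds.

In each case the resulting correlation $\Delta$ satisfies $\zeta\le\Delta^2/8$. Lemma 1 gives cost at least $q^{d-5}/5\ge(t/2)^{d-5}/5$, which implies the stated bounds. ∎

## C Proof of the Upper Bounds

### C.1 Proof of Lemma 3

We have $\Sigma+\lambda I\preceq\Lambda\preceq\Sigma+3\lambda I$. Thus $\omega_i=\langle\Xi,p_i\rangle$ satisfies $\mathbb E\omega_i^2\le1$. Also $\|p_i\|\le\lambda^{-1/2}$, so $|\omega_i|\le\sqrt{2/\lambda}$.

Each discriminator has $|v|\le1$, so $P_hv=\langle\phi_h^\star,\theta_v\rangle$ with $\|\theta_v\|\le2\sqrt d$. If the pair $(\phi,\phi')$ contains $\phi_h^\star$, write $P_hv=\langle\Xi,\beta\rangle$ with $\beta=(\theta_v,0)$ or $(0,\theta_v)$. Then

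$$\big|\mathbb E[\omega_iv]-p_i^\top\Lambda\beta\big|=\big|p_i^\top(\Sigma-\Lambda)\beta\big|\le6\sqrt{d\lambda}=\eta. \tag{4}$$

If $\phi=\phi_h^\star$, then $p_i^\top\Lambda(\theta_v,0)=0$, so all its estimates are at most $2\eta$. Consequently, every value of $\Gamma$ for the returned map $\hat\phi$ is at most $3\eta$. Apply (4) to the pair $(\hat\phi,\phi_h^\star)$ with $\beta=(0,\theta_v)$:

$$\min_\theta\|\beta-(\theta,0)\|_\Sigma^2\le\min_\theta\|\beta-(\theta,0)\|_\Lambda^2=\sum_{i=1}^d(p_i^\top\Lambda\beta)^2\le16d\eta^2=\zeta.$$

The left side is the squared error of the best linear fit to $P_hv$ in $\hat\phi$. ∎

### C.2 Proof of Lemma 4

Let $\omega_\pm$ be the positive and negative parts of $\omega$, and set

$$F_\pm(w)=\mathbb E\big[\omega_\pm\max_a\langle\psi(s',a),w\rangle\big].$$

These functions are sublinear and at most $\|w\|$. They are therefore support functions of compact convex sets $C_\pm$ in the unit ball. Moreover $\Gamma=\max_{\|w\|\le1}|F_+(w)-F_-(w)|$. Define

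$$D_\pm(y)=\operatorname{dist}(y,C_\pm)=\max_{\|w\|\le1}\big(\langle w,y\rangle-F_\pm(w)\big).$$

The second formula shows that $|D_+-D_-|\le\Gamma$ everywhere.

Take a $\sqrt\eta$-net of the ball of radius 2, of size $O_d(\eta^{-d/2})$. By symmetry and homogeneity, assume $\Gamma=F_+(w)-F_-(w)$ with $\|w\|=1$. Choose $x\in C_+$ with $\langle x,w\rangle=F_+(w)$, and a net point $y=x+w+\xi$ with $\|\xi\|^2\le\eta$. Then

$$D_+(y)\le\|w+\xi\|\le1+\langle w,\xi\rangle+\eta/2,\qquad D_-(y)\ge\Gamma+1+\langle w,\xi\rangle.$$

So the maximum of $|D_+-D_-|$ over the net is within $\eta/2$ of $\Gamma$.

It remains to compute each $D_\pm(y)$ within $\eta/4$. Let $a_w(s')$ be a greedy action. The concave objective has supergradient

$$G(w)=y-\mathbb E\big[\omega_\pm\psi(s',a_w(s'))\big]$$

and value $\langle w,G(w)\rangle$. After rescaling by the bound on $|\omega|$, $d$ queries of tolerance $\Omega_d(\eta^2)$ estimate $G(w)$ within $\eta/24$. The estimates have norm at most 4.

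Run $T=\lceil(32/\eta)^2\rceil$ steps of projected gradient ascent (Lemma 9). The best iterate is within $4/\sqrt T+2\eta/24$ of the optimum. Its value is estimated within $\eta/24$, so the largest estimated value is within $\eta/4$ of $D_\pm(y)$. ∎

### C.3 Proof of Lemma 5

Identify a state with its tuple $(\psi_a)_a$ of feature vectors. For $S\subseteq\mathbb R^d$, define the oscillation

$$o_S(s)=\sup_{w,w'\in S}\tfrac12\|\pi_w(\cdot\mid s)-\pi_{w'}(\cdot\mid s)\|_1\in[0,1].$$

**Lemma 6.** For every finitely supported law $\sigma$ on tuples and every $\epsilon\le1/2$, the cube $[-\alpha,\alpha]^d$ is covered by $\widetilde O_d((A/\epsilon)^d)$ simplices $S$ with $\sigma(o_S)\le\epsilon$.

*Proof.* Draw a tuple from $\sigma$ and independent standard Gumbel variables $G_a$. Put $\ell_a(w)=\langle\psi_a,w\rangle+G_a$. For fixed $w$, the maximizing action is almost surely unique and has law $\pi_w$.

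Say that a draw *crosses* $S$ if no action maximizes $\ell_a$ at all vertices of $S$. A common maximizer at the vertices is a maximizer throughout $S$. By this coupling, $\sigma(o_S)$ is at most the crossing probability.

For $p$ draws, the crossing pattern is determined by the signs of at most $p(d+1)A^2$ affine functions of the $d(d+1)$ vertex coordinates. There are $O_d((pA^2)^{d(d+1)})$ such patterns, so the crossing events have VC dimension $O_d(\log A)$. Take $m=\widetilde O_d(1/\epsilon)$ independent draws $(\ell_{i,a})_a$, with $m\ge d$. By Lemma 7, with probability at least $1/2$, every simplex crossed by none of them has $\sigma(o_S)\le\epsilon$.

We now cover the cube by uncrossed simplices. Consider

$$P=\big\{(w,t)\in[-\alpha,\alpha]^d\times\mathbb R^m:\ t_i\ge\ell_{i,a}(w)\text{ for all }i,a\big\}.$$

Almost surely, the constraints tight at any one point are linearly independent. Indeed, a dependence cannot involve only cube constraints, so it would impose a nontrivial affine relation on the Gumbel variables.

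A vertex of $P$ therefore has exactly $d+m$ tight constraints. If $k_i$ of them belong to draw $i$, then $k_i\ge1$ and $\sum_i(k_i-1)\le d$. Choose a set $I$ of $d$ draws containing all those with $k_i\ge2$. Then $(w,t_I)$ is a vertex of the analogous polyhedron for $I$, and it determines $(w,t)$. That polyhedron lies in $\mathbb R^{2d}$ and has $d(A+2)$ inequalities, so it has $O_d(A^d)$ vertices by Lemma 8. Hence $P$ has $O_d((mA)^d)$ vertices.

For each $(a_1,\dots,a_m)$, consider the face of $P$ on which $t_i=\ell_{i,a_i}(w)$ for all $i$. If nonempty, it projects affinely and bijectively onto a simple $d$-polytope in the cube. These cells cover the cube, and no sampled draw crosses a simplex inside a cell.

Each vertex of $P$ lies in $\prod_ik_i\le2^d$ of these faces. The barycentric subdivision of a simple $d$-polytope has $d!$ simplices per vertex. The total number of simplices is therefore $O_d((mA)^d)$. ∎

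**Finding a cover by queries.** Set $\epsilon=\eta/14$ and $\bar\psi_w=\sum_a\pi_w(a\mid s')\psi(s',a)$. Then

$$\Gamma=\sup_{\|w\|\le\alpha}\|\mathbb E[\omega\bar\psi_w]\|.$$

Round the feature coordinates toward zero to a grid, with Euclidean error at most $\epsilon/\alpha$. Logits change by at most $\epsilon$, policies by at most $2\epsilon$ in $\ell_1$, and $\Gamma$ by at most $3\epsilon$. The rounded tuples lie in a known finite set $\Omega$ with $\log|\Omega|=\widetilde O_d(A)$.

Let $\sigma$ be the law of the rounded tuple weighted by $|\omega|$, with the missing mass placed on the zero tuple. Since $o_S$ vanishes on that tuple, $\sigma(o_S)=\mathbb E[|\omega|\,o_S]$, which is one rescaled query.

Start with $\sigma_1$ uniform on $\Omega$. In iteration $t$, take the cover of Lemma 6 for $\sigma_t$ and estimate every $\sigma(o_S)$ within $\epsilon$. Stop if all estimates are at most $4\epsilon$. Otherwise we have found an $S$ with $\sigma(o_S)\ge3\epsilon$, and we set $\sigma_{t+1}\propto\sigma_te^{o_S}$. Then

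$$\mathrm{KL}(\sigma\|\sigma_t)-\mathrm{KL}(\sigma\|\sigma_{t+1})=\sigma(o_S)-\log\sigma_t(e^{o_S})\ge3\epsilon-(e-1)\epsilon\ge\epsilon.$$

So the process stops within $1+\epsilon^{-1}\log|\Omega|$ iterations, with $\sigma(o_S)\le5\epsilon$ for all $S$ in the cover.

In each $S$ meeting the ball of radius $\alpha$, choose a point $w_S$ of that ball and estimate $\mathbb E[\omega\bar\psi_{w_S}]$ within $\epsilon$. Moving $w$ within $S$ changes this vector by at most $10\epsilon$. The largest estimated norm is therefore within $3\epsilon+10\epsilon+\epsilon=\eta$ of $\Gamma$. The number of queries is $\widetilde O_d((A/\epsilon)^{d+1})$. ∎

### C.4 Total cost

Algorithm 1 estimates at most $dN^3$ values of $\Gamma$ and $N^2$ Gram matrices, all at tolerance $\Omega_d(\zeta)$. Lemmas 4 and 5 give the respective costs

$$O_d\big(N^3\zeta^{-d/4-1}\zeta^{-2}\big),\qquad \widetilde O_d\big(N^3(A/\sqrt\zeta)^{d+1}\zeta^{-2}\big).$$

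For the running time in Theorem 1, answer each query by averaging over $\widetilde O_d(\zeta^{-2})$ fresh transitions. By Hoeffding's inequality and a union bound, all answers are valid with probability $0.9$. Evaluating a query on one transition takes $O_d(A)$ operations. This completes Theorems 1 and 2. ∎

## D General Algorithms, Regret and Violation

### D.1 Proof of Theorem 3

Use the instance of Step 1 with $Z=\{\pm1\}^m$ and $f(z)=\frac12\prod_{l=1}^\kappa z_{i_l}$, where $S=\{i_1,\dots,i_\kappa\}$. Label the nonzero actions by pairs $(l,i)\in[\kappa]\times[m]$. Padding with zeros if necessary, set

$$\psi(z,0)=d^{-1/2}e_1,\qquad \psi(z,(l,i))=d^{-1/2}\big(1,\ 1,\ z_i,\ e_l\otimes(1,i/m,i^2/m^2)\big).$$

Let $\beta=\log(2^{\kappa+1}A)$. Some $w$ gives logit $0$ to action $0$ and logit $\beta(z_i-2(i-i_l)^2)$ to action $(l,i)$. Its norm is $O_d(\beta m^2)$, which is at most $A^3$ for large $m$.

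The logit of $(l,i)$ equals $\beta$ if $i=i_l$ and $z_i=1$, and is at most $-\beta$ otherwise. Hence $1-\pi_w(0\mid z)$ is within $2^{-\kappa-1}$ of the indicator that some $z_{i_l}$ equals 1. This indicator has correlation $\pm2^{-\kappa-1}$ with $f$. Since $|f|=1/2$, the discriminator with $\theta=e_2$ satisfies

$$|\nu(fv)|\ge2^{-\kappa-2}/\sqrt d.$$

By (1), the wrong candidate has residual at least $4^{-\kappa-2}/d>4^{-d}$.

To solve the parity problem, draw $j$ uniformly. Convert each example $(z,y)$ into a transition $(x,a,z)$, with $(x,a)$ uniform subject to $\chi_j(x,a)=y$. Run the learner, and accept if it selects the block containing $j$.

In the planted case, the transitions have exactly the law of the instance, so the test accepts with probability at least $0.9$. In the null case, their law does not depend on $j$, so it accepts with probability at most $1/2$. ∎

### D.2 Proof of Corollary 4

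Use the waves of Step 2 with $A=N=2$ and an odd prime $q$ satisfying $2K^p\le q^n=O_d(K^p)$. For each $u$, let $w$ and $v\ge0$ be as in Part 1 of Lemma 2. Put $\Delta=|\nu(f_uv)|=\Omega_d(K^{-2p/n})$.

At step 1, let action 0 give $(r,g)=(1,0)$ and action 1 give $(0,1)$. At step 3, set $g_3=(1+\langle\psi,w\rangle)/2$. All other rewards and utilities are zero, so both candidates represent them exactly. Set $b=1$.

Write $G^\pi=\mathbb E_\pi g_3$, so that $V_r^\pi+V_g^\pi=1+G^\pi$. By (1), the maximum of $G^\pi$ is

$$G^\star=\frac{1+\nu(v)+\Delta}{2}\in[1/2,1].$$

The Slater gap equals $G^\star$. Taking action 0 at step 1 with probability $G^\star$, and then maximizing $G^\pi$, is feasible and earns reward $G^\star$. Therefore

$$\mathrm{Regret}(K)+\mathrm{Violation}(K)\ge\sum_k\big(G^\star-G^{\pi^k}\big),$$

and every summand is nonnegative. If round $k$ uses the wrong candidate, the action at step 2 is independent of $x_j$. Then $z\sim\nu$, and that summand is at least $\Delta/2$.

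Fix the learner's randomness and supply null answers as in Lemma 1. Probes at step 1 do not depend on $(j,u)$. At step 3, the probed state has density $1+\beta f_u$ for some $|\beta|\le1$, whatever the deployed policy. So each query differs from its null value by at most $|\nu(F_jf_u)|$, for a function $|F_j|\le1$ determined by the query and $j$.

For each $j$, Bessel's inequality shows that all null answers are valid for at least half of the values of $u$. In the null run, one candidate is used in at least $K/2$ rounds, and it is wrong for half of the values of $j$. Thus regret plus violation is at least $K\Delta/4$ on at least a quarter of the instances. Averaging over the learner's randomness gives one instance on which this happens with probability at least $1/4$. ∎

## E Auxiliary Lemmas

**Lemma 7 (ε-nets; Haussler and Welzl, 1987).** Consider a family of events of VC dimension $V\ge1$, and let $\epsilon\le1/2$. With probability at least $1/2$, a sample of $O(V\epsilon^{-1}\log(1/\epsilon))$ independent draws meets every event of probability greater than $\epsilon$.

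**Lemma 8 (Upper bound theorem; McMullen, 1970).** A polyhedron in $\mathbb R^D$ defined by $p$ inequalities has $O_D(p^{\lfloor D/2\rfloor})$ vertices.

**Lemma 9 (Projected gradient ascent; standard).** Let $w_1=0$, and let $w_{t+1}$ be the projection of $w_t+G_t/(4\sqrt T)$ onto the unit ball, where $\|G_t\|\le4$. Then $\frac1T\sum_{t=1}^T\langle G_t,w-w_t\rangle\le4/\sqrt T$ for every $\|w\|\le1$.
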